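# Equal Shares for Identical Activities in a Stochastic Allocation Problem

Claude

*Autonomous unpublished manuscript*

*A resource is divided among $n$ activities so as to maximize the expected time until the random demand of some activity exceeds its allotment. An unequal division may be best even when the activities are statistically identical. Suppose that their demands are independent, identically distributed, nonconstant and integer-valued with a finite mean, the unit being the greatest common divisor of the demand sizes. We show that, for every sufficiently large integer amount of the resource, the optimal integer divisions are exactly the most nearly equal ones. Neither independence nor the finite mean can be dropped. For arbitrary exchangeable demands and any amount, the best allocation outlasts the equal one by a factor of at most Ramanujan's $Q(n)\sim\sqrt{\pi n/2}$, and this factor is best possible.*

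MENDELSON, Pliskin and Yechiali [12] asked how an amount $S$ of a resource should be divided among several activities in order to postpone the first shortage. They proved that allotments proportional to the mean demands are optimal to first order as $S\to\infty$. They also gave an example in which this rule is not optimal. In that example the two activities have independent and identically distributed demands, and yet it pays to treat them differently. This raises two questions. Can unequal treatment of identical activities remain profitable for arbitrarily large $S$? And how much can it gain?

For independent integer demands with a finite mean, we show that the answer to the first question is no, apart from rounding. The asymptotic optimality proved in [12] thus becomes exact optimality beyond a threshold. We assume no variance, no regularity of the tail and no shape condition. For the second question we find the sharp constant for every $n$, over all exchangeable demand distributions. For two activities, the expected lifetime can be increased by 50 percent and no more. If the finite mean is replaced by a finite moment of any smaller order, a single distribution can approach this worst case along an unbounded sequence of amounts.

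Section 1 gives the model and reviews earlier work. Section 2 studies the event that two activities run short at nearly the same time. Its estimates are used in Section 3 to prove exact optimality. Section 4 determines the largest possible loss from equal shares, and Section 5 treats applications.

## 1. THE SYMMETRIC PROBLEM

There are $n\ge2$ activities. The successive demand vectors are independent copies of a nonnegative vector $V=(V_1,\dots,V_n)$ with $P(V\ne0)>0$. Let $Y^k$ be the sum of the first $k$ of them, with $Y^0=0$, and let $K_i(y)=\min\{k:Y_i^k>y\}$. Under an allocation $x\ge0$, the expected index of the first demand that cannot be met is

$$M(x)=E\min_iK_i(x_i)=\sum_{k\ge0}P(Y^k\le x).$$

In the notation of [12], $M=m+1$, and the expected lifetime is $M(x)E\tau$, where $E\tau$ is the mean time between demands. We write $|x|=\sum_ix_i$ and $\mathbf 1=(1,\dots,1)$, and $e_i$ is the $i$th unit vector. An allocation is *optimal* if it attains $M^*(S)=\max\{M(x):|x|\le S\}$.

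Our main result concerns the following case.

ASSUMPTION A. *The components of $V$ are independent, identically distributed, nonconstant and integer-valued, with finite mean $\mu$. The greatest common divisor of their possible values is 1.*

The last sentence only fixes the unit. Let $f_k$ and $F_k$ be the probability function and the distribution function of $Y_1^k$, and put $f=f_1$. Then

$$M(x)=\sum_{k\ge0}\prod_{i=1}^nF_k(x_i).\tag{1}$$

Fractions of a unit are useless, so we may take $S$ to be an integer and consider integer vectors with $|x|=S$. Such a vector is *balanced* if $\max_ix_i-\min_ix_i\le1$.

If $f$ is log-concave, then so is each $F_k$, and a standard majorization argument [10] shows that a balanced vector maximizes every term of (1). The example in [12] is of this kind. Its demands are 2 or 4, and the better allocation $(4,2)$ is balanced in units of 2. Rounding is not the only cause of asymmetry, however. Let $n=2$, and let the demands be 1 or 3 with equal probabilities. Then Assumption A holds, but $M(2,2)=21/16$ and $M(3,1)=24/16$.

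Exact results on balanced allocations are available in related models with special structure. See Misra, Dhariyal and Gupta [13] for active spares, and Correa et al. [4] for unit removals from bins under a different stopping rule. For general demand distributions, the strongest result we know is the second-order expansion of Kordalis and Trevezas [9, Theorem 7.4]. It allows Markov modulation and unequal activities, and it assumes a Brownian limit and a moment bound. For independent identical activities it places the optimum within $o(\sqrt S)$ of the equal division. We must instead distinguish allocations that differ by one unit, and under Assumption A the normalized sums need not have any nondegenerate limit law.

## 2. ANALYSIS OF NEAR TIES

Assumption A holds throughout this section. The gain from equalizing two allotments turns out to be governed by the probability that the first two shortages nearly coincide. We do not evaluate this probability. We prepare instead to show that every error term is small in comparison with it.

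The letters $c$ and $C$ denote positive constants that depend only on $n$ and $f$ and may change from line to line. By the elementary renewal theorem,

$$EK_1(y)\le C(y+1),\qquad y\ge0.\tag{2}$$

Let $L\ge1$ be the greatest common divisor of the differences between possible values of $V_1$. All congruences below are modulo $L$ unless another modulus is given. We have $V_1\equiv\rho$ for some integer $\rho$ prime to $L$, so $f_k(\alpha)=0$ unless $\alpha\equiv k\rho$.

Put $r_v=P(V_1>v)$ for $v\ge0$, and denote generating functions by hats. Define a sequence $(w_u)_{u\ge0}$ through

$$\hat r(\zeta)=\frac{1-\hat f(\zeta)}{1-\zeta},\qquad \hat w(\zeta)=\frac{\hat f(\zeta)}{\hat r(\zeta)}=\frac1{\hat r(\zeta)}-(1-\zeta).\tag{3}$$

The use of Wiener's lemma for $1/\hat r$ goes back to Erdős, Feller and Pollard [6]. We need its counterpart for summable monotone majorants, which belongs to the theory of Beurling's algebra (see [2]).

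LEMMA 1. *(i) The sequence $\bar w_u=\sup_{j\ge u}|w_j|$ is summable. In particular, $\bar w_u=o(1/u)$.*

*(ii) The sum of $w_ur_v$ over all $u,v\ge0$ with $u-v\equiv j$ equals 1 if $j\equiv1$, and equals 0 otherwise.*

*Proof.* (i) For a sequence $a$, put $\bar a_u=\sup_{j\ge u}|a_j|$ and $\|a\|_*=\sum_u\bar a_u$. Among $k$ indices with sum $j$, one is at least $j/k$. Hence $|(a^{*k})_j|\le k\|a\|_1^{k-1}\bar a_{\lceil j/k\rceil}$, and so

$$\|a^{*k}\|_*\le k^2\|a\|_1^{k-1}\|a\|_*.$$

The function $\hat r$ has no zero in the closed unit disc, since $\hat r(1)=\mu$ and $\hat f(\zeta)=1$ forces $\zeta=1$. By Wiener's lemma, $1/\hat r$ has absolutely summable coefficients. Truncating its series gives a polynomial $\hat p$ for which $\hat a=1-\hat p\hat r$ satisfies $\|a\|_1<1$. Also $\|a\|_*<\infty$, because $\|r\|_*=\mu$. It follows that the coefficients of $1/\hat r=\hat p\sum_{k\ge0}\hat a^k$ have finite norm $\|\cdot\|_*$. By (3), so does $w$.

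(ii) The sum equals $L^{-1}\sum_{\omega^L=1}\omega^{-j}\hat w(\omega)\hat r(\omega^{-1})$. For $\omega\ne1$ we have $\hat f(\omega)=\omega^\rho\ne1$, and

$$\hat w(\omega)\hat r(\omega^{-1})=\omega^\rho\,\frac{1-\omega}{1-\omega^\rho}\cdot\frac{1-\omega^{-\rho}}{1-\omega^{-1}}=\omega.$$

The product also equals $\omega$ when $\omega=1$. This proves (ii). ∎

The next lemma is a form of the ratio limit property [3]. Its proof uses the familiar extraction of a Bernoulli part [5].

LEMMA 2. *Let $s\ge0$ and $i$ be integers with $i\equiv s\rho$, and let $0<\varepsilon<1$. Then*

$$\sum_\alpha\big[(1-\varepsilon)f_k(\alpha)-f_{k+s}(\alpha+i)\big]^+$$

*tends to zero exponentially fast as $k\to\infty$.*

*Proof.* Call $(s,i)$ good if the conclusion holds for every $\varepsilon$. A sum of good pairs is good, so it suffices to treat $(0,\pm L)$ and $(1,\rho)$.

For some $k_0$, the law $f_{k_0}$ charges two points at distance $L$. It is therefore a mixture in which the uniform law on these two points has some weight $\delta>0$. Thus $Y_1^k$ is distributed as $Z+LX$, where, given a pair $(Z,B)$, the variable $X$ is binomial$(B,1/2)$, and where $B$ is binomial$(\lfloor k/k_0\rfloor,\delta)$.

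Except with exponentially small probability, $B\ge\delta k/(2k_0)$ and $|X-B/2|\le\varepsilon B/8$. In this range, for large $k$, each neighboring binomial probability is at least $1-\varepsilon$ times the one at $X$. Conditioning on $(Z,B)$ and using the convexity of the positive part, we see that $(0,\pm L)$ are good.

Finally, $f_{k+1}(\alpha+\rho)\ge\sum_{v\le J}f(v)f_k(\alpha+\rho-v)$. Here each $\rho-v$ with $f(v)>0$ is a multiple of $L$. Taking $J$ large shows that $(1,\rho)$ is good. ∎

Now fix integers $b\ge d\ge1$. Write $K_i=K_i(b)$, let $K_{(1)}\le K_{(2)}$ be the two smallest of these variables, and put

$$\sigma(t)=P(K_{(2)}-K_{(1)}\le t),\qquad \sigma=\sigma(d).$$

For $n=2$, the following inequality is known, with sharp constants, from Alon and Yuster [1].

LEMMA 3. *If $t\ge s>0$, then $\sigma(t)\le3n^2(t/s)\,\sigma(s)$.*

*Proof.* Let $q_j=P(js\le K_1<(j+1)s)$ and $\bar q_j=P(K_1\ge js)$. Consider the event that $K_1$ and $K_2$ lie in $[js,(j+1)s)$ while all other $K_i$ are at least $js$. These events are disjoint for different $j$, so $\sigma(s)\ge\sum_jq_j^2\bar q_j^{\,n-2}$. On the other hand,

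$$\sigma(t)\le n^2\sum_{0\le j-i\le t/s+1}q_iq_j\bar q_j^{\,n-2}.$$

Since $\bar q_j\le\bar q_i$, each summand is at most $\frac12(q_i^2\bar q_i^{\,n-2}+q_j^2\bar q_j^{\,n-2})$. Hence $\sigma(t)\le n^2(t/s+2)\sigma(s)$. ∎

By (2) and Markov's inequality, $\sigma(Cb)\ge1/2$ for some $C\ge1$. Lemma 3 then gives

$$\sigma\ge c\,d/b.\tag{4}$$

Call a sequence $G_k$ a *weight* if it is a product of $n-2$ sequences, each of the form $F_k(y)$ or $F_{k+1}(y)$ with $b\le y\le b+d+1$. For a given weight and intervals of integers $I$ and $I'$, define

$$N(I,I')=\sum_{k\ge0}P(Y_1^k\in I)\,P(Y_2^k\in I')\,G_k.$$

We identify an integer with a one-point interval, and $|I|$ is the number of points in $I$. Note that $N(\alpha,\beta)=0$ unless $\alpha\equiv\beta$. In Lemmas 4–7, $o(\cdot)$ refers to $b\to\infty$, and all estimates are uniform in $1\le d\le b$ and in the weight.

LEMMA 4. *If $s\ge d+1$ and $I,I'\subseteq[b-s,b+s]$, then*

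$$N(I,I')\le C\min(|I|,|I'|)\,s\sigma/d.$$

*Proof.* The left side is at most the expected number of indices $k$ for which $Y_1^k\in I$, $Y_2^k\in I'$ and $Y^k\le(b+s)\mathbf 1$. Let $\kappa$ be the first such index. By the strong Markov property and (2), this expected number is at most $C\min(|I|,|I'|)P(\kappa<\infty)$.

Choose a constant $C_1\ge1$ with $P(K_1(s)>C_1s)\le1/4$ for all $s\ge1$. Given $\kappa<\infty$, with probability at least $1/2$ both activities 1 and 2 receive a further demand exceeding $s$ within $C_1s$ steps. In that case $K_{(2)}\le\kappa+C_1s$.

Let $\xi_i$ be the number of steps after $K_i$ that activity $i$ needs to receive a further demand exceeding $s$. The $\xi_i$ are distributed as $K_1(s)$ and are independent of $(K_1,\dots,K_n)$. Let $\iota$ be the least index with $K_\iota=K_{(1)}$. If $\kappa$ is finite, then $\kappa<K_\iota(b+s)\le K_{(1)}+\xi_\iota$. Therefore

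$$P(\kappa<\infty)\le2P(K_{(2)}-K_{(1)}\le\xi_\iota+C_1s)=2E\sigma(\xi_1+C_1s).$$

By Lemma 3 and (2), this is at most $Cs\sigma/d$. ∎

LEMMA 5. *Fix $J$. Uniformly over $\alpha,\beta\ge b-J$ and over integers $i\equiv j$ with $|i|,|j|\le J$,*

$$N(\alpha+i,\beta+j)=(1+o(1))N(\alpha,\beta)+o(1/b).$$

*Proof.* It suffices to prove the inequality $\ge$. The reverse then follows by interchanging the two points and doubling $J$.

Choose $0\le s<L$ with $s\rho\equiv i\equiv j$, and fix $\varepsilon$. By Lemma 2, there is an exponentially decreasing sequence $\eta_k$, independent of $\alpha$, $\beta$ and $y$, such that

$$f_{k+s}(\alpha+i)\ge(1-\varepsilon)f_k(\alpha)-\eta_k,\qquad f_{k+s}(\beta+j)\ge(1-\varepsilon)f_k(\beta)-\eta_k,$$

$$F_{k+s}(y)\ge(1-\varepsilon)F_k(y)-\eta_k.$$

For the last inequality, apply Lemma 2 with a nonpositive shift congruent to $s\rho$ and sum over the points up to $y$.

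Thus term $k+s$ of $N(\alpha+i,\beta+j)$ is at least $(1-\varepsilon)^n$ times term $k$ of $N(\alpha,\beta)$, less $n\eta_k$. The errors with $k\ge b^{1/4}$ add up to $o(1/b)$. By Markov's inequality, the terms of $N(\alpha,\beta)$ with $k<b^{1/4}$ add up to at most

$$\sum_{k<b^{1/4}}\big(k\mu/(b-J)\big)^2=o(1/b).$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

LEMMA 6. *For the weight $G_k=F_k(b)^{n-2}$ and all sufficiently large $b$,*

$$N([b+1,b+d],\,b+1)\ge c\sigma.$$

*Proof.* Put $\lambda=d/(1+2\mu)$. Let $\mathcal E$ be the event that

(a) $K_1\le K_2\le K_1+\lambda$, and $K_2\le K_i$ for all $i\ge3$;

(b) the $\lfloor\lambda\rfloor$ demands of activity 1 that follow step $K_1$ total at most $d$.

By symmetry, (a) has probability at least $\sigma(\lambda)/n^2$. Condition (b) is independent of (a) and has probability at least $1/2$. Lemma 3 therefore gives $P(\mathcal E)\ge3c_0\sigma$ for a constant $c_0>0$.

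We first discard the part of $\mathcal E$ on which the demand of activity 1 at step $K_1$ exceeds $J$. On $\mathcal E$, at the index $k=K_1-1$, we have

$$Y^k\le b\mathbf 1,\qquad Y_1^k\in(b-X,b],\qquad Y_2^k\in(b-Z,b].$$

Here $X$ is the next demand of activity 1, and $Z$ is the sum of the next $d+1$ demands of activity 2. For each fixed $k$, the variables $X$, $Z$ and $Y^k$ are independent. Summing over $k$, we bound the discarded probability by

$$E\big[N((b-X,b],(b-Z,b]);\,X>J\big].$$

Apply Lemma 4 with $s=d+1+X+Z$. Since $\min(X,Z)\,s\le X(d+1+2Z)$ and $EZ=(d+1)\mu$, the bound is at most $C\sigma E[X;X>J]$. Fix an integer $J\ge1$ that makes this at most $c_0\sigma$.

On the rest of $\mathcal E$, consider the index $k=K_2-1$. There $Y_1^k$ lies in $I=(b-J,b+J+d]$, and $Y_i^k\le b$ for $i\ge2$. The next demand of activity 2 carries it past $b$. Summing over $k$ again, with $X$ distributed as $V_1$, we get

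$$2c_0\sigma\le E\,N(I,(b-X,b]).$$

Lemma 4 with $s=|I|+X$ gives $N(I,(b-X,b])\le C(1+2J)X\sigma$. Since $EX<\infty$, there is a constant $J'$ for which the values $X>J'$ contribute at most $c_0\sigma$. Hence

$$c_0\sigma\le N(I,(b-J',b]).\tag{5}$$

The right side is a sum of $O(d)$ terms $N(\alpha,\beta)$ with $\alpha\equiv\beta$. For each one, choose $\alpha'\in[b+1,b+d]$ with $\alpha'\equiv b+1$ and $|\alpha'-\alpha|\le J+L$. Lemma 5 gives $N(\alpha,\beta)\le2N(\alpha',b+1)+o(1/b)$, and each $\alpha'$ is used a bounded number of times. Thus (5) yields

$$c_0\sigma\le C\,N([b+1,b+d],b+1)+o(d/b).$$

The last term is $o(\sigma)$ by (4). ∎

## 3. EXACT OPTIMALITY

We can now determine the effect of moving a single unit.

LEMMA 7. *Under Assumption A there is a $b_0$ with the following property. Let $x$ be an integer vector with $b=\min_ix_i\ge b_0$ and $b+2\le\max_ix_i\le2b$. Then moving one unit from a largest allotment to a smallest one strictly increases $M$.*

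*Proof.* Number the activities so that $x_1=b+d+1$ is largest and $x_2=b$. Then $1\le d\le b$. Put $y=x+e_2$ and $W=(y_2,y_1]=[b+2,b+d+1]$. The gain from the move is $\Delta=M(y-e_1)-M(y-e_2)$. Define

$$H_k=\prod_{l=2}^nF_k(y_l),\qquad g(z)=\sum_{k\ge0}f_k(z)H_k.$$

By (1), $M(y)-M(y-e_1)=g(y_1)$. Since $F_k(y_1)\ge F_k(y_2)$, we also have $M(y)-M(y-e_2)\ge g(y_2)$. Consequently

$$\Delta\ge g(y_2)-g(y_1)=\sum_{z\in W}\,[g(z-1)-g(z)].\tag{6}$$

We have $H_0=1$. For $|\zeta|<1$, equation (3) and summation by parts give

$$(1-\zeta)\hat g=\frac1{\hat r}\sum_{k\ge0}H_k(\hat f^k-\hat f^{k+1})=\frac1{\hat r}-\hat w\sum_{k\ge0}(H_k-H_{k+1})\hat f^k.$$

Comparing coefficients, we obtain for $z\ge2$

$$g(z-1)-g(z)=\sum_{k\ge0}(H_k-H_{k+1})\sum_{u\ge0}w_uf_k(z-u)-w_z.\tag{7}$$

Next, $F_k(y_l)-F_{k+1}(y_l)=\sum_{v\ge0}r_vf_k(y_l-v)$. Changing the factors of $H_k$ one at a time therefore gives

$$H_k-H_{k+1}=\sum_{l=2}^nG_k^l\sum_{v\ge0}r_vf_k(y_l-v),\qquad G_k^l=\prod_{2\le i<l}F_{k+1}(y_i)\prod_{i>l}F_k(y_i).$$

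Each $G^l$ is a weight. Let $N_l$ be the corresponding function $N$. By Lemma 1(i) and (4), $\sum_{z\in W}|w_z|=o(d/b)=o(\sigma)$. So (6) and (7) imply

$$\Delta\ge\sum_{l=2}^n\Gamma_l-o(\sigma),\qquad\text{where}\quad \Gamma_l=\sum_{u,v\ge0}w_ur_v\,N_l(W-u,\,y_l-v).\tag{8}$$

The coefficients $w_u$ may have either sign. We claim that nevertheless

$$\Gamma_l=N_l(W-1,\,y_l)+o(\sigma).\tag{9}$$

To control the distant terms, we show that any nonnegative, nonincreasing, summable sequences $(p_u)$ and $(p'_v)$ satisfy

$$\sum_{u,v\ge0}p_up'_v\,N_l(W-u,\,y_l-v)\le C\sigma\sum_up_u\sum_vp'_v.\tag{10}$$

Such sequences are nonnegative combinations of indicators of initial segments. It is thus enough to take the indicators of $u<U$ and $v<U'$, with $U,U'\ge1$. The intervals $W-u$ with $u<U$ lie in $(y_2-U,y_1]$ and cover each point at most $\min(U,d)$ times. By Lemma 4 with $s=d+U+U'$, the left side of (10) is at most

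$$C\min(U,d)\,\min(d+U,U')\,(d+U+U')\,\sigma/d\le4CUU'\sigma.$$

Here we used $\min(s,t)(s+t)\le2st$ twice. This proves (10).

If $\max(u,v)>J$, then $|w_u|r_v\le\bar w_{\max(u,J)}r_v+\bar w_ur_{\max(v,J)}$. By (10), these terms contribute to $\Gamma_l$ at most $\varepsilon_J\sigma$ in absolute value, where

$$\varepsilon_J=C\Big(J\bar w_J+\sum_{u\ge J}\bar w_u+Jr_J+\sum_{v\ge J}r_v\Big)\longrightarrow0\quad\text{as }J\to\infty.$$

Now fix $J$ and consider the terms with $u,v\le J$. For $z\in W$, let $z'$ be the integer in $[z-L,z-1]$ congruent to $y_l$, and put $B(z)=N_l(z',y_l)$. Lemma 4 gives $\sum_{z\in W}B(z)\le C\sigma$.

The quantity $N_l(z-u,y_l-v)$ vanishes unless $u-v\equiv z-y_l$. In that case it equals $(1+o(1))B(z)+o(1/b)$, by Lemma 5. Using (4), we find that the terms with $u,v\le J$ add up to

$$\sum_{z\in W}B(z)\sum_{\substack{u,v\le J\\ u-v\equiv z-y_l}}w_ur_v+o(\sigma).$$

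The inner sum depends on $z$ only through the residue of $z-y_l$. By Lemma 1(ii), as $J\to\infty$ it tends to 1 if $z-1\equiv y_l$, and to 0 otherwise. In the first case $B(z)=N_l(z-1,y_l)$. In the second case $N_l(z-1,y_l)=0$. Letting first $b\to\infty$ and then $J\to\infty$ proves (9).

All the main terms in (9) are nonnegative. For $l=2$ we have $W-1=[b+1,b+d]$, $y_2=b+1$ and $G_k^2\ge F_k(b)^{n-2}$. Lemma 6 and (8) therefore give $\Delta\ge c\sigma-o(\sigma)$, which is positive for large $b$. ∎

THEOREM 1. *Under Assumption A there is an $S_0$, depending on $n$ and $f$, such that for every integer $S\ge S_0$ an integer vector with sum $S$ is optimal if and only if it is balanced. In particular, if $S\ge S_0$ is a multiple of $n$, the proportionate allocation $(S/n)\mathbf 1$ is exactly optimal.*

*Proof.* Let $x$ be an optimal integer vector with sum $S$, and let $b=\min_ix_i$. Then

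$$EK_1(b)\ge M(x)\ge M(\lfloor S/n\rfloor\mathbf 1)\ge(1-o(1))\,S/(n\mu)\qquad(S\to\infty).$$

The last step follows from the strong law of large numbers and Fatou's lemma. Since $EK_1(b)\sim b/\mu$, we get $b\sim S/n$. Hence, for large $S$, we have $b\ge b_0$ and $\max_ix_i\le S-(n-1)b\le2b$. Lemma 7 shows that $x$ is balanced. The balanced vectors with sum $S$ are permutations of one another, so all of them are optimal. ∎

The proof gives no numerical value for $S_0$. The two examples below show that independence and integrality cannot be omitted. The finite mean is considered in Section 4.

*Dependent demands.* Let $V$ equal $(1,3)$ or $(3,1)$ with probability $1/2$ each. The marginals are those of the example in Section 1, to which Theorem 1 applies. Here, however,

$$M(a+1,a-1)>M(a,a)\qquad\text{for every positive }a\equiv2\pmod 4.$$

To see this, write $Y^k=(2k+D_k,\,2k-D_k)$, where $D_k$ is a simple symmetric random walk. Using the symmetry of $D_k$, we have

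$$M(a+1,a-1)-M(a,a)=\sum_{k\le a/2}P(D_k=a+1-2k)-\sum_{k\le a/2}P(D_k=a-2k).$$

A nonzero term of the second sum has $k$ even, so that $j=a-2k\ge2$. Term $k+1$ of the first sum is then $\frac12[P(D_k=j)+P(D_k=j-2)]$. This is at least $P(D_k=j)$, with strict inequality when $j=2$.

*Continuous demands.* Let $n=2$, and let the components be independent with a common bounded density. Suppose the density jumps upward by $\delta>0$ at a point $a$ with $F_1(a)>0$. For $k\ge2$, the function $F_k$ has a continuous density bounded by a constant times $F_{k-1}$. The terms of (1) with $k\ge2$ therefore have a differentiable symmetric sum. It follows that the right derivative of $M(a+t,a-t)$ at $t=0$ is $\delta F_1(a)>0$. A density with all moments finite may have such jumps at arbitrarily large $a$.

## 4. THE LARGEST POSSIBLE LOSS

We now drop Assumption A and require only that the components of $V$ be exchangeable. They may be dependent and real-valued, and no moment need be finite. Ramanujan's function (see [7]) is

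$$Q(n)=1+\frac{n-1}n+\frac{(n-1)(n-2)}{n^2}+\cdots=n\int_0^\infty e^{-nt}(1+t)^{n-1}\,dt.$$

Thus $Q(2)=3/2$, $Q(3)=17/9$ and $Q(n)\sim\sqrt{\pi n/2}$.

THEOREM 2. *Let the components of $V$ be exchangeable, and let $S>0$. Then*

$$M^*(S)\le Q(n)\,M((S/n)\mathbf 1),\tag{11}$$

*and for every $n$ equality holds for some $V$ and $S$. Moreover, if $|x|\le\theta S$ with $\theta<1$, then*

$$M(x)\le M((S/n)\mathbf 1)/(1-\theta).\tag{12}$$

*Proof.* Put $a=S/n$. Cut the demand sequence into consecutive cycles. A cycle ends as soon as the demand of some activity within that cycle exceeds $a$. The cycles are independent and identically distributed, with mean length $M(a\mathbf 1)$. Charge each cycle to one of the activities that exceeded $a$ in it, chosen uniformly at random. By exchangeability, the successive charges are independent and uniform on $\{1,\dots,n\}$.

Let $|x|\le S$, and put $z_i=\max(\lceil x_i/a\rceil-1,\,0)$. An activity that has been charged $z_i+1$ times has received a total demand greater than $(z_i+1)a\ge x_i$. Let $\nu$ be the number of cycles until this first happens for some activity. The allocation $x$ has failed by the end of cycle $\nu$, so Wald's identity gives

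$$M(x)\le M(a\mathbf 1)\,E\nu.$$

Computing $E\nu$ is a birthday problem, for which we use the usual Poisson embedding [8]. Let each activity be charged at the points of its own Poisson process of rate 1. Then

$$E\nu=n\int_0^\infty\prod_{i=1}^n\Big(e^{-t}\sum_{j\le z_i}\frac{t^j}{j!}\Big)dt\le n\int_0^\infty e^{-nt}(1+t)^{|z|}\,dt.$$

We have $z_i<x_i/a$ when $x_i>0$, and $z_i=0$ otherwise. Hence the integer $|z|$ is at most $n-1$, which proves (11). If $|x|\le\theta S$, then $(1+t)^{|z|}\le e^{\theta nt}$, which proves (12).

For equality, let $V$ be uniform on $\{e_1,\dots,e_n\}$ and let $S=n-1$. Then $M((S/n)\mathbf 1)=1$, while the formula for $E\nu$ gives $M(1,\dots,1,0)=Q(n)$. ∎

The ratio in the example of [12] is $6/5$, compared with the maximum $3/2$. The next theorem shows that $Q(n)$ is also the best constant for independent integer demands, and that the moment condition in Theorem 1 is sharp.

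THEOREM 3. *Let $\psi\ge0$ satisfy $\psi(v)/v\to0$ as $v\to\infty$. There is a probability function $f$ on the positive integers, with $f(1)>0$ and $\sum_v\psi(v)f(v)<\infty$, that has the following property. For every $n\ge2$, if the components of $V$ are independent with law $f$, then, as $a$ runs through the integers,*

$$\limsup_{a\to\infty}\frac{M^*(na)}{M(a\mathbf 1)}=Q(n).$$

*Proof.* Choose integers $1<v_1<v_2<\cdots$ that increase so fast that the numbers $q_j=j!/v_j$ satisfy

$$q_1\le1/4,\qquad q_{j+1}\le q_j/(j+1),\qquad q_j\psi(v_j)\le2^{-j}.$$

Let $f(v_j)=q_j$, and put the remaining mass at 1.

Fix $t>0$, let $k=\lfloor t/q_j\rfloor$, and let $j\to\infty$. Among $k$ demands of one activity, those smaller than $v_j$ have an expected total of at most $k(1+\sum_{i<j}i!)=o(v_j)$. A demand larger than $v_j$ occurs with probability at most $k\sum_{i>j}q_i=o(1)$. Therefore $Y_1^k/v_j$ converges in law to a Poisson variable with mean $t$.

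Take $a=v_j-1$. A single demand of size $v_j$ defeats the allocation $a\mathbf 1$, so

$$M(a\mathbf 1)\le\frac1{1-(1-q_j)^n}\sim\frac1{nq_j}.$$

Put $\beta=\lfloor v_j/n\rfloor-1$ and $x=(v_j+\beta,\dots,v_j+\beta,\beta)$. For large $j$ we have $x\ge0$ and $|x|\le na$. The Poisson limit gives $F_k(\beta)\to e^{-t}$ and $F_k(v_j+\beta)\to e^{-t}(1+t)$. By (1) and Fatou's lemma,

$$\liminf_{j\to\infty}\,nq_jM(x)\ge n\int_0^\infty e^{-nt}(1+t)^{n-1}dt=Q(n).$$

This proves the lower bound. The upper bound is (11). ∎

## 5. APPLICATIONS TO STORAGE AND INVENTORY

In the storage problem of [11], the activities are serial files and the demands are numbers of records. Suppose that Assumption A holds, and write $S=na+\ell$ with $0\le\ell<n$. For $S\ge S_0$, Theorem 1 gives the longest attainable expected time to reorganization as

$$E\tau\sum_{k\ge0}F_k(a+1)^\ell F_k(a)^{n-\ell}.$$

Further units of space can be handed to the files in rotation, and the allocation remains optimal at every stage.

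In the inventory model of [12, Section 4], all $n$ outlets are restocked to the levels $x$ whenever one of them runs short. Each order costs $A$, and holding costs $h$ per unit of stock per unit time. With $K=\min_iK_i(x_i)$, the long-run cost rate is

$$\varphi(x)=\frac h{M(x)}\,E\sum_{k=0}^{K-1}\big(|x|-|Y^k|\big)+\frac A{M(x)E\tau}.$$

The total $|x|$ is now a decision variable. As a result, the loss from equal treatment is bounded independently of the number of outlets.

COROLLARY 1. *If the components of $V$ are exchangeable, then*

$$\inf_{a\ge0}\varphi(a\mathbf 1)\le3\inf_{x\ge0}\varphi(x).$$

*Proof.* The event $\{K=j+1\}=\{Y^j\le x,\ Y^{j+1}\not\le x\}$ is unchanged by permuting the first $j$ demands. Hence, for $1\le k\le j$,

$$E\big[|Y^k|;K=j+1\big]\le(k/j)\,|x|\,P(K=j+1).$$

Summing over $k$ and $j$ shows that the first term of $\varphi(x)$ lies between $h|x|/2$ and $h|x|$.

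Given $x\ne0$, take $a=3|x|/(2n)$. The first term of $\varphi(a\mathbf 1)$ is at most $3h|x|/2$, which is at most three times the first term of $\varphi(x)$. By (12) with $\theta=2/3$, we have $M(x)\le3M(a\mathbf 1)$. So the same factor bounds the ratio of the second terms. ∎

We do not claim that the factor 3 is best possible.
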